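# Searchlight Scheduling without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether stationary searchlights can clear a polygon when their agents never communicate and each senses only what is visible from its own position. Suppose $N\ge2$ agents lie on the boundary of a simple polygon with $n\ge N$ edges, together see all of it, know $N$ and $n$, and slew with angular speed at most $\omega$. We give two algorithms which use no messages and no common reference frame. The Universal Sweep Strategy (USS) uses identifiers and a common clock, and clears the polygon in time $n^{O(\log N)}/\omega$. The Randomized Sweep Strategy (RSS) achieves the same bound in expectation with anonymous agents and unsynchronized clocks of bounded drift. For all sufficiently large $N$, we prove that time $n^{\Omega(\log N)}/\omega$ is necessary in the worst case without messages, even given a common frame and shared randomness. Both algorithms rest on a geometric theorem: with boundary agents, the One Way Sweep Strategy can always be run with recursion depth $O(\log N)$.

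## 1. Introduction

Imagine that several agents have been mounted on the walls of a building. Each one controls a *searchlight*, a ray which it can rotate and which stops at the first wall. They must detect a target that moves continuously and arbitrarily fast. The task calls for close cooperation, since one beam must often hold a hiding place shut while other beams sweep it. We study the *Silent Searchlight Scheduling Problem*:

> Detect every target using agents which exchange no information, each knowing only the part of the environment that it sees.

Searchlight scheduling is due to Sugihara, Suzuki and Yamashita [13], who gave the recursive One Way Sweep Strategy (OWSS). Obermeyer, Ganguli and Bullo [7] turned it into a distributed algorithm, DOWSS, and began the study of clearing time under a bound on angular speed. In DOWSS an agent that needs help broadcasts a description of the region concerned, so it needs both messages and a common reference frame. Its recursion depth is bounded in [7] only by the number of agents, and the question of how to choose helpers is left open there.

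Later work includes a complete centralized algorithm [8] and a hardness result for clearing a subregion [14]. For *mobile* searchers with a map, logarithmically many suffice in a simple polygon and are sometimes needed [4, 15]. In particular, $2+\lceil\log_2 N\rceil$ suffice if $N$ points see the polygon [15]. Search without a map has been studied for one mobile pursuer [11]. Uniformly rotating beams are studied in [1], where the aim is to revisit each point often. We know of no earlier bounds for the silent problem.

The main contribution of this paper is to determine the worst-case time needed by silent agents. For $N$ boundary agents which see a simple polygon with $n\ge N$ edges, and $N$ sufficiently large, it is

$$n^{\Theta(\log N)}/\omega .$$

Simply nesting all the agents' sweeps in a fixed order takes time exponential in $N$. We show that helpers can be chosen so that OWSS has depth at most $13+15\log_2N$, whatever the polygon (Theorem 4.2). Silent agents cannot find these helpers, but they can try every choice at every level, as in Savitch's theorem [12]. This gives a deterministic algorithm (Theorem 4.3) and a randomized one which needs neither identifiers nor a common clock (Theorem 4.4). Both also work for the interior agents allowed in [7], with weaker time bounds.

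Theorem 5.5 gives the matching lower bound. It also shows that time $N^{\Omega(\log N)}/\omega$ is needed if messages are unrestricted but there is no common frame. Polynomial time therefore requires both of the resources that DOWSS uses. As a by-product, boundary agents never need more than $O(\log N)$ searchlights switched on at once, and this order is best possible (Corollary 5.6).

Sections 2 and 3 give definitions and the network model. Section 4 develops the algorithms, and Section 5 proves the lower bounds.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal E$ be a closed simple polygon with $n$ edges and interior $\Omega$. A *chord* is an open segment $]a,b[\subset\Omega$ with $a,b\in\partial\mathcal E$. Its two *halves* are the components of $\mathcal E\setminus[a,b]$. A *region* is an intersection of finitely many halves, and $\mathcal E$ itself counts as a region. Regions are open relative to $\mathcal E$.

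**Lemma 2.1 (Regions).**

1. *A half meets a segment contained in $\Omega$ in an initial or final piece of that segment, possibly empty or all of it.*
2. *If $R$ is a nonempty region, then $R\cap\Omega$ is the interior of a simple polygon.*
3. *Any $s$ chords cut $\Omega$ into at most $(s+1)^2$ components, called cells.*

*Proof.* A segment in $\Omega$ either lies in a given chord or meets it at most once, transversally. This gives (1). By (1), a chord meets a region in at most one segment, which cuts the region into two simple polygons, one in each half. So (2) follows by induction. For (3), earlier chords divide the $j$th chord into at most $j$ pieces, and each piece splits one cell. ∎

A point $x$ is *visible* from $p$ if $[p,x]\subset\mathcal E$. To accommodate degenerate positions, put

$$U(p)=\{x\in\Omega:\ ]p,x]\subset\Omega\},\qquad \mathcal V(p)=\overline{U(p)}.$$

We use the standard structure of visibility polygons [9]. The set $\mathcal V(p)$ is a star-shaped simple polygon with interior $U(p)$, and it differs from the set of visible points by finitely many segments. Its boundary inside $\Omega$ consists of fewer than $n$ chords, the *gaps* of $p$. Each gap lies on a ray from $p$ and begins at a reflex vertex other than $p$.

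The components of $\mathcal E\setminus\mathcal V(p)$ are the *pockets* of $p$. Each is one half of a gap. We say that $p$ *sees into* a relatively open set if $\mathcal V(p)$ meets that set.

**Lemma 2.2 (A Pocket Is Hidden from One Side).** *Let $p\in\partial\mathcal E$, and let $K$ be a pocket of $p$ with gap $]a,b[$, where $a$ is nearer to $p$. If $q$ lies on the open arc of $\partial\mathcal E$ between $a$ and $p$ which avoids $b$, then $q$ does not see into $K$.*

*Proof.* Otherwise some segment $]q,x]\subset\Omega$ with $x\in K$ crosses the gap transversally at a point $y$. Let $H$ be the other half of the gap. The points $a,q,p,b,y$ occur in this cyclic order on $\partial H$, so $[q,y]$ separates $a$ from $p$ in $\overline H$.

Take $z\in\,]q,y[$ so close to $y$ that $z\in U(p)$. The segment $[p,z[$ lies in $H$. It also lies strictly on the same side of the line $qy$ as $a$, because $a$ is between $p$ and $y$. It therefore reaches $z$ through the piece containing $a$, without having crossed $[q,y]$. This is a contradiction. ∎

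### 2.2. Problem description and assumptions

Agent $i\in\{0,\dots,N-1\}$ stands at $p^{[i]}$. While its searchlight is on, it illuminates the visible points of one ray from $p^{[i]}$, including $p^{[i]}$. A target is a continuous path in $\mathcal E$, and is detected when illuminated.

A region $R$ is *swept during* a time interval if every target that stays in $R$ throughout the interval is detected in that interval. The environment is *cleared by time $T$* if $\mathcal E$ is swept during $[0,T]$.

We adopt the standing assumptions of [7].

1. The environment is a simple polygon.
2. The agents stand at distinct points, and every point is visible from some agent.
   *Comments:* The union of the sets $\mathcal V(p^{[i]})$ is then closed and dense, so it equals $\mathcal E$.
3. Each component of the agents' visibility graph contains an agent on $\partial\mathcal E$.
   *Comments:* Our tight bounds concern *boundary instances*, in which all agents are on $\partial\mathcal E$. The placements used for parallel sweeping in [7] are of this kind.

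We write $m\ge1$ for an upper bound on the number of gaps of each agent. One may take $m=n$.

### 2.3. One Way Sweep Strategy and its depth

In OWSS an agent slews across a region and waits at each gap while a helper recursively sweeps the part of the region behind it. We describe the choice of helpers by a game.

**Definition 2.3 (depth).** A *position* is a set $B$ of agents with a pocket $K_j$ for each $j\in B$. Its region is $R=\bigcap_{j\in B}K_j$. Initially $B=\emptyset$ and $R=\mathcal E$. An agent is *anchored* if it is on $\partial\mathcal E$ or visible from a member of $B$.

In each round a planner names an anchored agent, an opponent picks one of its pockets, and both are added to the position. The planner wins when $R$ is empty or the named agent has no pockets. The *depth* of the instance is the least number of rounds in which the planner can force a win.

Naming an agent twice gains nothing, since the opponent can repeat the answer.

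The regions at one level of an OWSS recursion are disjoint. By Lemma 2.1(3), the recursion has at most $N(Nm+1)^2$ nodes. So polynomial time suffices when both messages and a common frame are available.

A silent agent does not know which region it is sweeping, and hence where to start. We let it turn twice around. It chooses $m$ *stops* $\phi_0<\dots<\phi_{m-1}<\phi_0+2\pi$ which include the directions of all its gaps, and sets $\phi_{j+m}=\phi_j+2\pi$. In a *tour* it slews counterclockwise from $\phi_0$ to $\phi_{2m}$ with its light on. The time interval spent at a stop is a *pause*.

We say that a position is *held* while each $j\in B$ illuminates the gap of $K_j$. The next lemma is the OWSS argument of [13], adapted to tours.

**Lemma 2.4 (One Tour).** *Suppose a position $(B,R)$ is held while an anchored agent $i\notin B$ makes a tour. Suppose that for each pocket $K$ of $i$, the region $R\cap K$ is swept during each pause in the direction of the gap of $K$. Then $R$ is swept during the tour.*

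*Proof.* Put $p=p^{[i]}$. For $x\in\mathcal V(p)\setminus\{p\}$ let $f(x)$ be the direction from $p$ to $x$. On each pocket let $f$ be the direction of its gap. Then $f$ is continuous on $\mathcal E\setminus\{p\}$. Suppose a target $x(t)$ stays in $R$ undetected. We first find a direction $\theta_0$ which $f(x(t))$ never takes.

If $p\in\partial\mathcal E$, take a direction pointing out of $\mathcal E$. Otherwise $p$ is visible from some $j\in B$, and we claim that the target stays in a half $H$ not containing $p$. If $p\notin K_j$, take $H=K_j$. If $p\in K_j$, the segment $[p^{[j]},p]$ meets the closed gap of $K_j$, so $p$ lies on the beam of $j$ beyond that gap. This beam illuminates a whole chord through $p$, and we take $H$ to be its half containing the target.

Now choose a chord through $p$ whose line contains no vertex. By Lemma 2.1(1), one of its two parts on either side of $p$ misses $H$. Let $\theta_0$ be the direction of that part.

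In both cases, represent $\theta_0$ in $[\phi_0,\phi_0+2\pi[$. Then $f(x(t))$ lifts to a continuous function with values in $]\theta_0,\theta_0+2\pi[\,\subset\,]\phi_0,\phi_{2m}[$. At some time it equals the angle of the searchlight. The target is not detected, so it is then in a pocket $K$ whose gap is illuminated. It stays in $R\cap K$ for that entire pause, a contradiction. ∎

## 3. Network of Silent Agents with Searchlights

The *view* of an agent consists of its position, the set visible from it, and its gaps. Agents sense nothing else, and in particular cannot observe other beams. Searchlights slew with angular speed at most $\omega$. Algorithms may depend on upper bounds for the parameters of the instance.

Our lower bounds apply to two classes of algorithms. Both allow unique identifiers (UIDs), a common clock, a shared random string and unlimited computation.

- In a *silent* algorithm, an agent's schedule depends on the instance only through its own view, given in a common reference frame.
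- In a *frame-free* algorithm, every schedule may depend on all the views, but each view is translated to put its owner at the origin. This permits unrestricted messages, and even a common compass.

The algorithms of Section 4 belong to both classes, since each agent uses only the directions of its own gaps. They proceed in *steps* lasting at least $\Delta=2\pi/\omega$, which is long enough to slew to the next stop.

## 4. Distributed Algorithms

### 4.1. Choosing Helpers

We use Helly's topological theorem [3, 5] in the following form. *If finitely many open subsets of the plane have all their nonempty intersections contractible, and any three of them (not necessarily distinct) share a point, then all of them share a point.* The next proof follows the usual derivation of the centerpoint theorem from Helly's theorem [2].

**Lemma 4.1 (Balanced Helper).** *For every finite nonempty $W\subset\Omega$, some agent has at most $2|W|/3$ points of $W$ in each of its pockets.*

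*Proof.* Call a pocket heavy if it contains more than $2|W|/3$ of the points. Any three heavy pockets share a point of $W$. By Lemma 2.1(2) and Helly's theorem, some point $c$ lies in all heavy pockets. An agent $i$ with $c\in\mathcal V(p^{[i]})$ has no heavy pocket. ∎

By applying the lemma repeatedly to $W\cap R$, the planner makes $R$ disjoint from $W$ after naming at most $1+\log_{3/2}|W|$ balanced helpers. We call this *eliminating $W$*.

**Theorem 4.2 (Logarithmic Depth).** *Let the standing assumptions hold.*

1. *A boundary instance has depth at most $13+15\log_2N$.*
2. *If every agent is within $\lambda$ edges of a boundary agent in the visibility graph, the depth is at most $\min\{N,\ (\lambda+1)(1+4\log_2(Nm+1))\}$.*

*Proof.* We begin with (2). Naming all agents in order of their graph distance from the boundary agents wins in $N$ rounds. Alternatively, let $W$ have one point in each cell cut out by all the gaps, so that $|W|\le(Nm+1)^2$. Every nonempty intersection of pockets meets $W$, so eliminating $W$ wins. Each balanced helper can be anchored by first naming at most $\lambda$ other agents.

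For (1) we must remove the dependence on $m$. All agents are anchored, and the planner plays in three stages.

*Stage 1: reaching a pocket free of agents.* Call a pocket *occupied* if its closure contains an agent. The pockets of one agent meet $\partial\mathcal E$ in disjoint open arcs, so at most $2N(N-1)$ pockets are occupied in all. Their gaps cut out at most $4N^4$ cells. The planner starts to eliminate a set with one point in each cell.

If the opponent picks only occupied pockets, the planner wins. Otherwise the stage ends as soon as the opponent picks an unoccupied pocket $K_0$.

Number the agents in order along the arc $\partial\mathcal E\setminus\overline{K_0}$. From now on a pocket disjoint from $K_0$ loses at once. Call any other pocket *inner* if it is contained in $K_0$, and *outer* otherwise. These have the following properties.

- There are at most $2N$ outer pockets. Indeed, each meets the gap of $K_0$, and by Lemma 2.1(1) at most two pockets of one agent do so.
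- An inner pocket of agent $i$ is seen into by no agent with index $\le i$, or by no agent with index $\ge i$. This is Lemma 2.2, since the boundary arc of the pocket lies within that of $K_0$.

*Stage 2: removing crossings.* The gaps of the outer pockets cross at fewer than $2N^2$ points. The planner eliminates these points. Afterwards those gaps cut $R\cap\Omega$ along pairwise disjoint segments, into $z(R)\le2N+1$ cells whose adjacency graph is a tree. By Lemma 2.1(2), a smaller region meets each cell in a connected set, so $z(R)$ never increases.

*Stage 3: halving cells or agents.* Let $g(R)$ be the number of agents that see into $R$. We show that two rounds suffice to halve $g(R)z(R)$.

Choose a cell $Z$ whose removal leaves subtrees with at most $z(R)/2$ cells each. If the new region $R'$ misses $Z$, then $z(R')\le z(R)/2$, because $R'\cap\Omega$ is open and connected.

Let $\mu$ be a median index of the agents that see into $R$. Among the agents that see into $Z$, let $i$ be the last with index $\le\mu$, and $j$ the first with index $>\mu$. At least one exists, and the planner names those that do. Unless the game ends, one of the following holds.

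- Some answer is an outer pocket. It either contains $Z$ or misses $Z$. Its owner sees into $Z$, so it misses $Z$.
- The answer for $i$ is hidden from all agents $\ge i$, or the answer for $j$ is hidden from all agents $\le j$. Then all agents that see into $R'$ lie strictly on one side of $\mu$, so $g(R')\le g(R)/2$.
- The answer for $i$, if any, is hidden from all agents $\le i$, and the answer for $j$, if any, from all agents $\ge j$. Then no agent that sees into $Z$ sees into $R'$. These agents cover $Z$, so $R'$ misses $Z$.

In each case the product is at least halved. It starts at no more than $3N^2$, and it is at least $1$ while $R\neq\emptyset$. The three stages therefore take at most

$$\bigl(1+\log_{3/2}4N^4\bigr)+\bigl(1+\log_{3/2}2N^2\bigr)+2\bigl(1+\log_2 3N^2\bigr)\le13+15\log_2N$$

rounds. ∎

In the rest of this section, $D$ is an integer upper bound on the depth which is known to the agents. For boundary instances we take $D=\lfloor13+15\log_2N\rfloor$. Under the standing assumptions, $D=N$ is always valid.

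### 4.2. Universal Sweep Strategy (USS)

Where DOWSS would call for a volunteer, USS lets every free agent make a tour in turn. The order of events does not depend on the environment. Each agent can therefore follow the whole program by its clock, and carry out only its own instructions.

**Table 1.** Universal Sweep Strategy.

```
Name:     USS
Goal:     Clear the environment without messages.
Assumes:  UIDs, a common clock, and the numbers N, m, D.

Every agent follows SWEEP(D, {}).

SWEEP(l, B):
  if l = 0, return
  for each UID i not in B, in increasing order:
    for j = 0, ..., 2m:
      agent i slews counterclockwise to stop j   (one step)
      if j = 0, agent i switches on
      SWEEP(l - 1, B ∪ {i})
    agent i switches off
```

**Theorem 4.3 (Correctness and Time of USS).** *On an instance of depth at most $D$, USS clears $\mathcal E$ in time at most*

$$\frac{4\pi}{\omega}\bigl(N(2m+1)\bigr)^D,$$

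*with at most $D$ searchlights on at any time.*

*Proof.* We prove the following by induction on $\ell$. If a position $(B,R)$ is held during a call SWEEP$(\ell,B)$, and the planner can win from it in $\ell$ rounds, then $R$ is swept during the call.

This is trivial if $R=\emptyset$, which covers $\ell=0$. Otherwise let $i\notin B$ be the first move of a shortest winning strategy. The call includes a tour by $i$. Whenever $i$ pauses at the gap of a pocket $K$, the position $(B\cup\{i\},R\cap K)$ is held during a call at level $\ell-1$. By induction $R\cap K$ is swept, and Lemma 2.4 completes the induction.

Only agents on the recursion stack are switched on. The number of steps satisfies $L_0=0$ and $L_\ell\le N(2m+1)(1+L_{\ell-1})$. Hence $L_D\le2(N(2m+1))^D$, and each step takes time $\Delta$. ∎

### 4.3. Randomized Sweep Strategy (RSS)

We now give up UIDs and the common clock. All agents start by time $0$, not necessarily together. Each step lasts between $\Delta$ and $\rho\Delta$, for a known integer $\rho\ge1$. Start times and step lengths are arbitrary, but independent of the agents' coins.

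Each agent makes occasional tours on $D$ widely separated time scales. A pause on one scale is long enough that the right helper is likely to make an undisturbed tour on the next. Put

$$q=\frac1{6\rho N},\qquad Q=200\rho^2Nm,\qquad b_\ell=\bigl((2m+1)Q\bigr)^\ell .$$

For $\ell=1,\dots,D$, an agent divides its own steps into consecutive *$\ell$-blocks* of $b_\ell$ steps. Blocks of different levels are nested.

**Table 2.** Randomized Sweep Strategy.

```
Name:     RSS
Goal:     Clear the environment without messages.
Assumes:  Private coins, and the numbers N, m, D, ρ.

Mark each block independently with probability q.

In a marked l-block contained in no larger marked block,
make one tour, giving Q·b_(l-1) steps to each stop:
  slew to the stop in the first step, and wait in the others.
  (Switch on at the first stop, and off after the last.)

At all other times keep the searchlight off.
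```

**Theorem 4.4 (Correctness and Time of RSS).** *On an instance of depth at most $D$, RSS clears $\mathcal E$ with probability one, in expected time at most*

$$\frac{6\pi}{\omega}\bigl(600\rho^2Nm^2\bigr)^{D+1}.$$

*Proof.* Fix the start times and step lengths. We prove the following claim for $0\le\ell\le D$. Fix all marks of level greater than $\ell$, and let $J$ be an interval of nonnegative times with length at least $(Q-1)b_\ell\Delta$. Suppose that

- these marks cause a position $(B,R)$ to be held during $J$;
- no agent outside $B$ has a marked block of level greater than $\ell$ meeting $J$;
- the planner can win from $(B,R)$ in $\ell$ rounds.

Then $R$ is swept during $J$ with probability at least $1-1/(6m)$.

The claim is trivial if $R=\emptyset$. Otherwise $\ell\ge1$, and we let $i\notin B$ be the first move of a shortest winning strategy. The interval $J$ contains $48\rho Nm$ consecutive pieces of length $4\rho b_\ell\Delta$. In the first half of each piece choose a whole $\ell$-block $I$ of agent $i$.

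At most $\rho+2\le3\rho$ of the $\ell$-blocks of any other agent meet $I$. So with probability at least $q(1-3\rho Nq)=q/2$, the block $I$ is marked and none of those blocks is. Fix level-$\ell$ marks for which this happens.

Agent $i$ then makes a tour during $I$, with pauses of length at least $(Q-1)b_{\ell-1}\Delta$. Lemma 2.4 involves at most $3m$ pairs of a pocket and a pause, and the claim for $\ell-1$ applies to each. By the union bound, all succeed with probability at least $1/2$. Thus $R$ is swept during $I$ with probability at least $q/4$.

This event depends only on the marks of blocks meeting $I$. No block of level at most $\ell$ meets two of the chosen blocks, so the events are independent. All of them fail with probability at most

$$(1-q/4)^{48\rho Nm}\le e^{-2m}\le\frac1{6m},$$

which proves the claim.

Take $\ell=D$, $B=\emptyset$ and $T_0=Qb_D\Delta$. In each of $[0,T_0],[2T_0,3T_0],\dots$ the environment is swept with probability at least $5/6$, independently. The expected clearing time is therefore at most $3T_0$, which gives the stated bound. ∎

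For boundary instances with $2\le N\le n$ and fixed $\rho$, both algorithms take time $n^{O(\log N)}/\omega$.

## 5. Lower Bounds

We build a random polygon shaped like a ternary tree. The use of such trees goes back to Parsons [10], and in polygons to [4, 15]. The additional feature here is that every agent faces many corridors, and cannot tell which of them lead to its neighbors.

### 5.1. A Random Environment

Fix integers $k\ge1$ and $M\ge2$. Take the complete ternary tree with depths $0,\dots,k$, and let $\nu$ be its number of nodes. Put

$$w_d=(800M)^{k-d},\qquad s_d=8Mw_d,\qquad \gamma=\frac1{80M},$$

so that $w_{d-1}=100s_d$.

A node $v$ of depth $d$ draws a *secret* $h_v\in\{0,\dots,M-1\}$ and *offsets* $\xi_{v,j}\in\{0,\dots,w_d-1\}$ for $0\le j<4M$. All choices are uniform and independent. The node has an *apex* and $4M$ *contacts*,

$$p_v=\bigl(c_v-s_d,\ (-1)^ds_d\bigr),\qquad x_{v,j}=\bigl(c_v+2jw_d+\xi_{v,j},\ 0\bigr).$$

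At the root $c_v=0$. If $v$ is the $i$th child of $u$, where $i\in\{1,2,3\}$, the integer $c_v$ is determined by

$$x_{v,4h_v}=x_{u,4h_u+i}.\tag{5.1}$$

These shared contacts are *links*, and all others are *decoys*. The segments $[p_v,x_{v,j}]$ are the *spokes* of $v$. Contacts $4h,\dots,4h+3$ form *group $h$*, so the links of $v$ are consecutive and lie in group $h_v$.

Contacts of $v$ are more than $w_d$ apart, and its spokes have slopes of absolute value in $[1/2,1]$. The derivative of $\operatorname{arccot}$ has absolute value at least $1/5$ on $[1,2]$. So the directions of two spokes of $v$ differ by more than $w_d/(5s_d)=2\gamma$.

**Lemma 5.1 (The Spokes Form a Tree).** *Spokes of distinct nodes meet only at the links (5.1).*

*Proof.* Let $v$ have depth $d\ge1$ and parent $u$. All spokes in the subtree of $v$ lie within distance $3(s_d+s_{d+1}+\cdots)<w_{d-1}/25$ of their link $x_{v,4h_v}$. Let $O_v$ be the disc of radius $w_{d-1}/25$ about this link.

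Discs of siblings are disjoint. The other spokes of $u$ are at distance at least $w_{d-1}/\sqrt5$ from the link, so they miss $O_v$. The spoke of $u$ ending at the link lies on the opposite side of the axis from the spokes of $v$. It is also at distance at least $w_d/\sqrt5$ from the other contacts of $v$, so it misses the discs of the children of $v$.

Thus the subtree of $v$ meets the spokes of $u$ only at the link, and does not meet the subtrees of its siblings. ∎

We thicken this tree using small constants $\eta$ and $\varepsilon$, and a constant $\sigma$ which is sufficiently small once those are fixed. There are finitely many outcomes, so the same constants serve for all. We describe a node above the axis. Nodes below it are treated by reflection.

Place a *main agent*, also called $v$, at $p_v$. For a contact $x$ put $x^\pm=x\pm(0,\varepsilon)$ and $x^*=x+(\varepsilon/2,0)$. Add these triangles to the environment:

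- the *hub*, with vertices $p_v$, $p_v+(\eta,0)$ and $p_v+(\eta,-2\eta)$;
- for each contact $x$, the *corridor* $p_v\,x\,x^+$;
- for each contact $x$, the *box* $x^+x^*x^-$.

We take $\varepsilon$ so small that each corridor has angular width less than $\gamma/2$ at its apex.

Rays along a corridor enter its box heading right, and end on the sides $[x^+,x^*]$ and $[x^*,x^-]$. So $v$ sees exactly the part of the box on or above the line of the spoke. This includes the upper half of the box. A link box is shared with a node below the axis, which sees its lower half.

It remains to cover the decoy boxes. We do so with *auxiliary agents*, in one of two ways.

*Type A.* Put an agent at $x^-$ for each decoy $x$. It sees exactly its box.

*Type B.* Use two agents for each node. Measure angles downward from the horizontal, and let $[\alpha,\alpha']$ be the smallest interval containing the directions of the link spokes of $v$. Every decoy spoke has its direction in the interior of

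$$[20^\circ,\alpha-\gamma]\quad\text{or}\quad[\alpha'+\gamma,55^\circ].$$

Assign to these intervals two *slits* in the horizontal side of the hub, at distances $[\sigma,1.01\sigma]$ and $[2\sigma,2.01\sigma]$ from $p_v$. Above each slit attach the triangle whose base is the slit and whose other sides have the extreme directions of its interval. Put an agent at its apex. Both intervals are wider than $5^\circ$, so these triangles have diameter less than $\sigma/8$ and are disjoint.

Consider a decoy $x$, and let $q$ be the apex assigned to its direction. The line through $q$ parallel to the spoke passes through the slit, so $q$ is strictly above the line of the spoke. Discard the part of the box below the line $qx$.

The remaining part hidden from $v$ is a thin triangle between the lines $p_vx$ and $qx$. A segment from $q$ to a point of this triangle passes on or above $x$, and stays within $O(\sigma)$ of the line of the spoke. For small $\sigma$ it runs through the slit, the hub and the corridor. Hence $q$ sees the whole thin triangle.

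In either type, UIDs are assigned by node, and within a node in a fixed order. The number of agents at a node does not depend on the outcome. *Sector $h$* of $v$ is the smallest interval of directions containing the four corridors of group $h$. Distinct sectors are more than $\gamma$ apart.

**Lemma 5.2 (Properties of the Environment).** *Both types have the following properties.*

1. *They are boundary instances satisfying the standing assumptions, with at most $33M\nu$ edges. Type A has at most $5M\nu$ agents, and type B has $3\nu$.*
2. *The view of main agent $v$, translated by $(-c_v,0)$, depends only on its offsets. In type A, the view of each auxiliary agent is fixed up to translation.*
3. *There are path-connected sets $\Gamma_v\subset\mathcal E$ which intersect for adjacent nodes. A beam meets $\Gamma_v$ only if it belongs to a main agent $u$, equal or adjacent to $v$, which is aiming into its sector $h_u$.*

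*Proof.* (1) By Lemma 5.1, for small constants the pieces meet only as described, so their union is a simple polygon. Coverage was checked above. Each node contributes at most $9$ vertices through its hub and slits, and at most $6$ for each contact.

(2) Agent $v$ sees its hub, its corridors, and the part of each box described above. It has one gap in each box, on the extension of the spoke, whether the contact is a link or a decoy. In type B it also has the two slits as gaps. These lie on a ray from $p_v$, so it sees nothing behind them. The auxiliary agents of a type A node all see translates of one box.

(3) Take the smallest interval of directions containing the link corridors of $v$. Let $\Gamma_v$ consist of the points of $\mathcal V(p_v)$ in these directions at horizontal distance at least $\eta/2$ from $p_v$. Every such point is joined radially to a trapezoid in the hub, so $\Gamma_v$ is path-connected. The sets of adjacent nodes share the point $x^*$ of their link.

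Another main agent can see a point of $\Gamma_v$ only in a shared box, through a link corridor. Type A auxiliary beams stay in decoy boxes. A type B auxiliary beam starts within $3\sigma$ of its node's apex, in a direction at least $\gamma/2$ from all link corridors. For small $\sigma$ it misses that node's set $\Gamma_v$. It therefore cannot leave the hub through a link corridor, and meets no other such set. ∎

### 5.2. Time to Clear the Environment

The next lemma is the three-branch argument of [10], in the form we need.

**Lemma 5.3 (Evasion).** *Divide $[0,T]$ into consecutive closed intervals $I_1,\dots,I_L$. Let $C_t$ be the set of nodes $v$ such that some beam meets $\Gamma_v$ during $I_t$. If $|C_t|\le k$ for all $t$, then $\mathcal E$ is not cleared by time $T$.*

*Proof.* It suffices to find nodes $v_0,\dots,v_L$ such that the tree path from $v_{t-1}$ to $v_t$ avoids $C_t$. A target can then follow the sets $\Gamma_v$ along these paths. We find such nodes, for arbitrary sets $C_t$ of size at most $k$, by induction on the height $k$. The case $k=0$ is trivial.

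For $k\ge1$, call $t$ *critical* if $C_t$ consists of $k$ nodes in a single one of the three subtrees of the root. The critical indices divide the other indices into runs, some possibly empty. For each run choose a subtree different from those occupied at the critical indices bounding it.

Throughout the run, $C_t$ has at most $k-1$ nodes in the chosen subtree, so induction applies there. At a critical index, the root and the subtrees chosen on either side all avoid $C_t$. We may thus pass from one run to the next. ∎

Divide time into *slots* of length $\gamma/\omega$. In one slot a main agent can aim into at most one sector. Call $v$ *correct* in the slot if it aims into sector $h_v$.

**Lemma 5.4 (Guessing the Secrets).** *Run a deterministic silent algorithm on type B, or a deterministic frame-free algorithm on type A. Fix a slot and a set $S$ of pairwise nonadjacent nodes. All nodes of $S$ are correct with probability at most $(2/M)^{|S|}$.*

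*Proof.* In the frame-free case, Lemma 5.2(2) shows that all schedules are functions of the offsets alone. They are independent of the secrets, so the probability is at most $M^{-|S|}$.

In the silent case $v$ also knows $c_v$, which depends on its secret. We use induction on $|S|$. Let $v\in S$ have the greatest depth $d$. If $v$ is the root, then $S=\{v\}$ and its view is independent of $h_v$.

Otherwise let $v$ be the $i$th child of $u$. Condition on $h_u$, and then on all variables except $h_v$ and $\xi=\xi_{u,4h_u+i}$. Among main agents, these two variables affect only the views of $u$, $v$ and the descendants of $v$. So the conditioning determines whether the nodes of $S\setminus\{v\}$ are correct.

There remain $Mw_{d-1}$ equally likely pairs $(h_v,\xi)$, and the sector into which $v$ aims is a function of $c_v$. By (5.1), $c_v$ takes at most $w_{d-1}+s_d\le2w_{d-1}$ values. For each value, at most one $h_v$ makes $v$ correct, and (5.1) then determines $\xi$. Hence $v$ is correct with conditional probability at most $2/M$. ∎

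**Theorem 5.5 (Time Needed without Messages or without a Frame).** *There are constants $c>0$ and $N_0$ such that the following hold whenever $N_0\le N\le n$. Consider boundary instances satisfying the standing assumptions, with at most $N$ agents and at most $n$ edges.*

1. *Every silent algorithm has such an instance which it clears by time $n^{c\log_2N}/\omega$ with probability less than $1/2$.*
2. *Every frame-free algorithm has such an instance which it clears by time $N^{c\log_2N}/\omega$ with probability less than $1/2$.*

*Proof.* Put $\kappa=\lfloor(\log_3N)/100\rfloor$ and $k=10\kappa$, so that $\nu\le\frac32N^{1/10}$. For (1) use type B with $M=\lfloor\sqrt n\rfloor$. For (2) use type A with $M=\lfloor\sqrt N\rfloor$. If $N$ is large, Lemma 5.2(1) gives the required size bounds, and $2\nu\le\sqrt M$.

Fix the algorithm's random string, and suppose the environment is cleared by time $T$. By Lemma 5.3, some slot has $|C_t|>k$. Nodes have at most four neighbors, so by Lemma 5.2(3) more than $k/5=2\kappa$ nodes are correct in that slot. Some $\kappa$ of them have depths of equal parity, and these are pairwise nonadjacent.

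By Lemma 5.4 and the union bound, the probability of clearing by time $T$ is at most

$$(1+80M\omega T)\,\nu^\kappa\,(2/M)^\kappa\le(1+80M\omega T)\,M^{-\kappa/2}.$$

For $T=M^{\kappa/4}/\omega$ and large $N$, this is less than $1/2$. Averaging over the random string, we obtain one instance on which the success probability is less than $1/2$. Finally, $M^{\kappa/4}$ is $n^{\Omega(\log N)}$ in case (1) and $N^{\Omega(\log N)}$ in case (2). ∎

The same instances show that the order of Theorem 4.2(1) cannot be improved. We take each searchlight to be on for a closed set of times.

**Corollary 5.6 (Searchlights On at Once).** *For boundary instances with at most $N$ agents satisfying the standing assumptions, both the worst-case depth and the worst-case number of searchlights that must be on simultaneously are $\Theta(\log N)$.*

*Proof.* By Theorem 4.3 the second quantity is at most the first, which is $O(\log N)$ by Theorem 4.2.

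Conversely, take a type B instance with $M=2$ and the largest $k$ for which $3\nu\le N$. Suppose it is cleared with at most $e$ lights on at once. By compactness, time can be divided into finitely many closed intervals, each involving at most $e$ lit agents. Then $|C_t|\le5e$ for all $t$, and Lemma 5.3 gives $e>k/5=\Omega(\log N)$. ∎

## 6. Conclusions

We have shown that searchlights can clear a simple polygon without exchanging any information. For $N$ boundary agents which see a polygon with $n\ge N$ edges, and $N$ large, the optimal worst-case time is $n^{\Theta(\log N)}/\omega$. USS attains this deterministically. RSS attains it in expectation with anonymous agents and clocks of bounded drift. If messages are allowed but the common frame is removed, the same order is optimal whenever $n$ is polynomial in $N$.

We have not optimized the constants in the exponents. For interior agents, Theorem 4.2(2) gives quasi-polynomial time only when every agent is within polylogarithmic graph distance of a boundary agent. We do not know whether the standing assumptions alone are enough. Other questions for future work are silent search in polygons with holes, whose centralized version is studied in [6], and whether agents that can sense beams crossing their own can clear in polynomial time.
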